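\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Meka}{\textsc{Meka}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Curvature-Aware Gradient Filtering Converges on Smooth\\ Convex Problems with a Constant Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A filter that transports past gradients with Hessian-vector products is known to converge at rate $O(1/t)$ with a constant step size when all sample losses are quadratics with a common Hessian. We prove that the same recursion keeps this rate on non-quadratic convex problems with random Hessians, from any starting point. The minimizer must be non-degenerate, but strong convexity is not needed and the bound does not involve the condition number. We also find the exact asymptotic constant. The proof covers the single-loop online Newton method of Bach and Moulines (2013), whose convergence they left open. For well-specified logistic regression in dimension $d$ with features of norm at most $R$, that method has excess risk at most $(d+R^2\|\theta_0-\theta_*\|^2/8)/t+\tilde O(t^{-3/2})$.
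\end{abstract}

\section{Introduction}

Much of the effort of running a stochastic optimizer goes into its step size schedule. With a constant step size, stochastic gradient descent (SGD) does not converge. Averaging the iterates repairs this for quadratic objectives \citep{bach2013}, but in general leaves a bias proportional to the step size \citep{dieuleveut2020}.

Curvature information offers a way around the schedule. The \Meka{} optimizer of \citet{chen2020} tracks the true gradient with a Kalman filter whose prediction step is a sampled Hessian-vector product. Their Proposition~1 gives $\E[f(\theta_t)-f_*]=O(1/t)$ for every constant step size $\alpha\le 1/L$, provided that all sample losses are quadratics with one Hessian $H$, where $\mu I\preceq H\preceq LI$. In that model the prediction step is exact. On other problems each prediction adds noise and a Taylor error, which a filter with vanishing gain is slow to forget. These errors lengthen the steps, and longer steps cause larger errors.

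We show that this feedback is stable. The Hessian-vector product acts on the iterates as friction, and the energy it dissipates bounds the errors it causes. This gives an $O(1/t)$ guarantee for the unmodified recursion on smooth convex problems, with no burn-in, projection or restart. The leading term has the form familiar from least squares. The remainder depends only on the initial distance and on affine-invariant constants. The same argument applies to an algorithm that \citet{bach2013} found to be the most efficient of their proposals for logistic regression, and for which they had no convergence proof.

Our analysis has limits. We keep the gain $1/(t+1)$ of Proposition~1 of \citet{chen2020}, and do not treat the data-driven gain or the adaptive step sizes in their experiments. We also do not optimize the absolute constants, which include the number of noise moments required and the exponent in the remainder.

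\section{The Filter as a Damped Dynamical System}

We minimize $f(\theta)=\E_\xi[\tilde f(\theta,\xi)]$ over $\R^d$, given a deterministic $\theta_0$ and iid samples $\xi_0,\xi_1,\dots$, each of which may be a minibatch. Write $f_t=f(\theta_t)$, $\nabla f_t=\nabla f(\theta_t)$ and
\[
g_t=\nabla\tilde f(\theta_t,\xi_t),\qquad B_t=\nabla^2\tilde f(\theta_t,\xi_t),\qquad \delta_t=\theta_{t+1}-\theta_t .
\]

\subsection{One Recursion for Two Algorithms}

For $\lambda\in\{0,1\}$ and $t\ge0$, with $m_{-1}=\delta_{-1}=0$, consider
\begin{equation}\label{eq:filter}
m_t=\frac{t\,(m_{t-1}+B_t\delta_{t-1})+g_t}{t+1+\lambda},\qquad \theta_{t+1}=\theta_t-\alpha m_t .
\end{equation}
An iteration uses $O(d)$ memory, one gradient and one Hessian-vector product. Both are evaluated at $\theta_t$.

\paragraph{The gradient filter} is the case $\lambda=0$. It is exactly the recursion in Proposition~1 of \citet{chen2020}, whose Kalman gain equals $I/(t+1)$.

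\paragraph{The online Newton method} of \citet[Section~3]{bach2013}, with the current average as support point, is the case $\lambda=1$. Indeed, put $w_t=\theta_t+t\delta_{t-1}$. Then \eqref{eq:filter} becomes
\[
w_{t+1}=w_t-\alpha\big[g_t+B_t(w_t-\theta_t)\big],\qquad \theta_t=\frac{1}{t+1}\sum_{s=0}^t w_s .
\]

\subsection{Transport as Friction}

In terms of the momentum $u_t=t\delta_{t-1}$, the recursion reads
\begin{equation}\label{eq:momentum}
(t+1+\lambda)\,\delta_t=u_{t+1}+\lambda\delta_t=(I-\alpha B_t)u_t-\alpha g_t .
\end{equation}
This is a heavy ball of growing mass with friction matrix $\alpha B_t$. Friction only requires $0\preceq\alpha B_t\preceq I$, so it stabilizes the iterates even when $B_t\delta_{t-1}$ predicts the change of the gradient poorly. We will see that the dissipated energy $\sum_{s\le t}u_s^TB_su_s/s$ grows at most polylogarithmically. This sum controls the noise of the transport step. For smooth convex functions it also controls the Taylor error, because third derivatives must be small wherever the curvature is small.

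\section{Related Work}

\citet{arnold2019} transport gradients implicitly and, like \citet{chen2020}, prove convergence with a constant step size for quadratics with additive noise. \citet{tran2022} analyze Hessian-corrected momentum on non-convex problems and obtain $O(\epsilon^{-3})$ complexity for stationary points, with step sizes that shrink as the run gets longer. See \citet{khirirat2025} and \citet{chayti2026} for later developments. Our splitting of the filter error into a martingale and Taylor remainders is standard in this literature.

The closest guarantee for a constant step size is that of ROOT-SGD \citep{li2020}. It replaces $B_t\delta_{t-1}$ by a difference of sample gradients at two points, which has no Taylor error. For convex $L$-smooth samples and $\mu$-strongly convex $f$, it takes $\alpha\le1/(4L)$ and a burn-in of order $1/(\alpha\mu)$, and its $O(1/t)$ bound has a transient proportional to $(\alpha\mu t)^{-2}$. That bound needs fewer moments and less smoothness than ours. In exchange, we query a single point and need neither strong convexity nor a burn-in, and our transient is free of $\mu$. The matrix $\Sigma_\alpha$ below appears in the central limit theorem of \citet{li2020}; for averaged least squares see \citet{defossez2015}. The instance-optimal bounds of \citet{jiang2026} and the extrapolation analysis of \citet{sheshukova2025} also assume strong convexity.

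Without strong convexity, averaged SGD \citep{polyak1992} with small or decaying steps attains $O(1/t)$ for logistic regression \citep{bach2014,gadat2023}. It can even attain the optimal asymptotic constant, but these bounds depend on the smallest eigenvalue of the Hessian at the optimum. \citet{bach2013} removed this dependence for least squares. For logistic regression they did so with a two-stage method that needs the horizon. Its bound has order $d(1+R\|\theta_0-\theta_*\|)^4/t$, multiplied by powers of a kurtosis constant and of a curvature ratio. They left the single-loop method open, and we know of no later proof.

Our energy function is a discrete stochastic version of those used for inertial systems with Hessian-driven damping \citep{alvarez2002}. The final comparison with a linear recursion follows the approach of \citet{polyak1992}.

\section{Convergence in the Smooth Convex Setting}

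Let the sample losses be twice continuously differentiable, with derivatives that commute with the expectation. Suppose that $f$ has a minimizer $\theta_*$ with $H=\nabla^2f(\theta_*)\succ0$, and put $f_*=f(\theta_*)$. Away from $\theta_*$ the Hessian may be singular. Define $\|v\|_H^2=v^THv$ and $\|v\|_*^2=v^TH^{-1}v$. For a moment order $q\ge2$, we assume the following for all $\theta$ and $v$.

\paragraph{(A1) Curvature.} Almost surely, $0\preceq\nabla^2\tilde f(\theta,\xi)\preceq LI$ and $\nabla^2\tilde f(\theta,\xi)\preceq\rho H$.

\paragraph{(A2) Noise.} For some $\sigma,\nu\ge0$,
\[
\big(\E\|\nabla\tilde f(\theta_*,\xi)\|_*^q\big)^{1/q}\le\sigma,\qquad
\big(\E\|\nabla\tilde f(\theta,\xi)-\nabla f(\theta)\|^q\big)^{2/q}\le L\sigma^2+\nu\,(f(\theta)-f_*).
\]

\paragraph{(A3) Smoothness.} For some $M\ge1$,
\begin{align}
\E\big\|\big(\nabla^2\tilde f(\theta,\xi)-\nabla^2\tilde f(\theta_*,\xi)\big)v\big\|_*^2&\le M^2\|\theta-\theta_*\|_H^2\,\|v\|_H^2,\label{eq:A3a}\\
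\big\|\nabla f(\theta+v)-\nabla f(\theta)-\nabla^2f(\theta)v\big\|_*&\le M\|v\|_H\Big(\sqrt{v^T\nabla^2f(\theta)v}+\|v\|_H^2\Big).\label{eq:A3b}
\end{align}

The second part of (A1) only names a constant, since it follows from the first for some $\rho$. Uniformly bounded noise moments correspond to $\nu=0$. Condition~\eqref{eq:A3b} holds for every strongly convex $f$ with Lipschitz Hessian, and for every convex $f$ with bounded fourth derivative (Lemma~\ref{lem:glaeser}). The constants $\rho$ and $M$ and the first inequality of (A2) are unchanged by a linear change of coordinates. If that inequality holds for the noise at every $\theta$, it implies the second with $\nu=0$. So $\rho$, $M$ and $\sigma$ can stay bounded while $H$ becomes arbitrarily ill-conditioned.

Let $\Sigma$ be the covariance of $\nabla\tilde f(\theta_*,\xi)$ and let $B=\nabla^2\tilde f(\theta_*,\xi)$. Noise in the transport step inflates $\Sigma$ to
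\begin{equation}\label{eq:Sigma}
\Sigma_\alpha=\Sigma+\E[(B-H)\Lambda(B-H)],\quad\text{where}\quad \Lambda=\E[(I-\alpha B)\Lambda(I-\alpha B)]+\alpha^2\Sigma .
\end{equation}
For $\alpha\le1/L$ this equation has a unique symmetric solution $\Lambda$, and Lemma~\ref{lem:linear} shows that
\begin{equation}\label{eq:inflation}
\tr(H^{-1}\Sigma_\alpha)\le\tr(H^{-1}\Sigma)+\alpha(\rho-1)\tr\Sigma,
\qquad
\Sigma\preceq\varsigma H\ \Longrightarrow\ \Sigma_\alpha\preceq\frac{2\varsigma}{2-\alpha L}H .
\end{equation}
Finally, set $\Gamma=2+\rho+M+\sigma+\|\theta_0-\theta_*\|^2/\alpha$ and $h_t=1+\log(t+1)$.

\begin{theorem}\label{thm:main}
There are absolute constants $q\ge2$ and $c>0$ with the following property. Assume (A1)--(A3), and run \eqref{eq:filter} with $\lambda\in\{0,1\}$ and a constant step size satisfying $0<\alpha\le1/L$ and $\alpha\nu\le c$. Then for all $t\ge1$,
\begin{equation}\label{eq:main}
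\E[f(\theta_t)-f_*]\le\frac1{2t}\left(\frac{\|\theta_0-\theta_*\|^2}{\alpha}+(2-\lambda)\tr(H^{-1}\Sigma_\alpha)\right)+\frac{(\Gamma h_t)^q}{t^{3/2}},
\end{equation}
and
\begin{equation}\label{eq:limit}
\lim_{t\to\infty}t\,\E[f(\theta_t)-f_*]=\tfrac12\tr(H^{-1}\Sigma_\alpha).
\end{equation}
If $\tilde f(\theta,\xi)=\frac12(\theta-\xi)^TH(\theta-\xi)$, then finite second moments suffice, $\Sigma_\alpha=\Sigma$, and the last term of \eqref{eq:main} can be dropped.
\end{theorem}

The last sentence contains Proposition~1 of \citet{chen2020}, with a constant that no longer involves $\mu$. Whenever $\nu=0$, the general statement has the same step size range $\alpha\le1/L$ as that proposition.

Both leading terms in \eqref{eq:main} are needed. For the trace term this follows from \eqref{eq:limit}. For the other, take $\lambda=0$ and the noiseless objective $f(\theta)=\theta^2/(4\alpha t)$. Then $f(\theta_t)\ge\theta_0^2/(16\alpha t)$, while $\Gamma$ does not depend on $t$. The limit \eqref{eq:limit} exceeds the Cram\'er--Rao value $\frac12\tr(H^{-1}\Sigma)$ by the amount bounded in \eqref{eq:inflation}. When $\Sigma=H$, as in well-specified likelihood models, the ratio is at most $2/(2-\alpha L)\le2$.

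\section{Classification with the Logistic Loss}

Let $\xi=(x,y)$ and $\tilde f(\theta,\xi)=\ell(y,x^T\theta)$. Following \citet{bach2013}, assume that $\|x\|\le R$ almost surely and that the derivatives of $\ell$ in its second argument satisfy
\begin{equation}\label{eq:glm}
|\ell'|\le1,\qquad 0\le\ell''\le\tfrac14,\qquad|\ell'''|\le\ell'' .
\end{equation}
The logistic loss satisfies \eqref{eq:glm}. Such an objective grows at most linearly, so it is never strongly convex. Suppose it has a minimizer with $H\succ0$, and let $\bar R$ be the essential supremum of $\|x\|_*$, which is finite.

\begin{corollary}\label{cor:glm}
In this setting, let $\Sigma\preceq\varsigma H$ and $\alpha=4/R^2$. There is an absolute constant $q'$ such that for $\lambda\in\{0,1\}$ and all $t\ge1$,
\[
\E[f(\theta_t)-f_*]\le\frac{(2-\lambda)\,\varsigma d+R^2\|\theta_0-\theta_*\|^2/8}{t}
+\frac{\big((\bar R+R\|\theta_0-\theta_*\|)\,h_t\big)^{q'}}{t^{3/2}} .
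\]
For well-specified logistic regression one can take $\varsigma=1$.
\end{corollary}

The case $\lambda=1$ proves convergence of the single-loop method of \citet{bach2013} at rate $O(1/t)$. Compared with their two-stage bound, the dimension and the initial distance enter the leading term additively, and the kurtosis constant is gone. In the well-specified case the curvature ratio is gone too. Our remainder depends on the leverage $\bar R$, which their bound does not use.

The leverage need not grow with the condition number. Take the logistic loss, let $x$ be uniform on any centered solid ellipsoid, and suppose $|x^T\theta_*|\le b$. Then $H\succeq\frac14e^{-b}\,\E[xx^T]$, so $\bar R^2\le4e^b(d+2)$ however thin the ellipsoid is.

\section{Conclusion}

Filtering gradients with a sampled Hessian-vector product gives $O(1/t)$ convergence at a constant step size on smooth convex problems with a non-degenerate minimizer. Up to a lower-order term, the risk is that of a linear recursion determined by the samples at the optimum. It remains open whether a similar guarantee holds for the data-driven gain of \Meka{}, and how far the moment assumption can be weakened.

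\begin{thebibliography}{99}

\bibitem[Alvarez et~al.(2002)]{alvarez2002}
F.~Alvarez, H.~Attouch, J.~Bolte, and P.~Redont.
A second-order gradient-like dissipative dynamical system with Hessian-driven damping.
\emph{J. Math. Pures Appl.}, 81, 2002.

\bibitem[Arnold et~al.(2019)]{arnold2019}
S.~Arnold, P.-A. Manzagol, R.~Babanezhad, I.~Mitliagkas, and N.~Le~Roux.
Reducing the variance in online optimization by transporting past gradients.
In \emph{NeurIPS}, 2019.

\bibitem[Bach(2014)]{bach2014}
F.~Bach.
Adaptivity of averaged stochastic gradient descent to local strong convexity for logistic regression.
\emph{JMLR}, 15, 2014.

\bibitem[Bach and Moulines(2013)]{bach2013}
F.~Bach and E.~Moulines.
Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$.
In \emph{NeurIPS}, 2013. arXiv:1306.2119.

\bibitem[Burkholder(1988)]{burkholder1988}
D.~L. Burkholder.
Sharp inequalities for martingales and stochastic integrals.
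\emph{Ast\'erisque}, 157--158, 1988.

\bibitem[Chayti and Jaggi(2026)]{chayti2026}
E.~M. Chayti and M.~Jaggi.
Randomized momentum transport with cheap predictors.
arXiv:2610.13789, 2026.

\bibitem[Chen et~al.(2020)]{chen2020}
R.~T.~Q. Chen, D.~Choi, L.~Balles, D.~Duvenaud, and P.~Hennig.
Self-tuning stochastic optimization with curvature-aware gradient filtering.
arXiv:2011.04803, 2020.

\bibitem[D\'efossez and Bach(2015)]{defossez2015}
A.~D\'efossez and F.~Bach.
Averaged least-mean-squares: Bias-variance trade-offs and optimal sampling distributions.
In \emph{AISTATS}, 2015.

\bibitem[Dieuleveut et~al.(2020)]{dieuleveut2020}
A.~Dieuleveut, A.~Durmus, and F.~Bach.
Bridging the gap between constant step size stochastic gradient descent and Markov chains.
\emph{Ann. Statist.}, 48, 2020.

\bibitem[Gadat and Panloup(2023)]{gadat2023}
S.~Gadat and F.~Panloup.
Optimal non-asymptotic analysis of the Ruppert--Polyak averaging stochastic algorithm.
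\emph{Stochastic Process. Appl.}, 156, 2023.

\bibitem[Garsia(1973)]{garsia1973}
A.~M. Garsia.
\emph{Martingale Inequalities: Seminar Notes on Recent Progress}.
Benjamin, 1973.

\bibitem[Glaeser(1963)]{glaeser1963}
G.~Glaeser.
Racine carr\'ee d'une fonction diff\'erentiable.
\emph{Ann. Inst. Fourier}, 13, 1963.

\bibitem[Jiang and Pananjady(2026)]{jiang2026}
L.~Jiang and A.~Pananjady.
Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation?
arXiv:2603.25657, 2026.

\bibitem[Khirirat et~al.(2025)]{khirirat2025}
S.~Khirirat, A.~Sadiev, Y.~Demidovich, and P.~Richt\'arik.
Better LMO-based momentum methods with second-order information.
arXiv:2512.13227, 2025.

\bibitem[Li et~al.(2020)]{li2020}
C.~J. Li, W.~Mou, M.~J. Wainwright, and M.~I. Jordan.
ROOT-SGD: Sharp nonasymptotics and asymptotic efficiency in a single algorithm.
arXiv:2008.12690, 2020.

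\bibitem[Polyak and Juditsky(1992)]{polyak1992}
B.~T. Polyak and A.~B. Juditsky.
Acceleration of stochastic approximation by averaging.
\emph{SIAM J. Control Optim.}, 30, 1992.

\bibitem[Sheshukova et~al.(2025)]{sheshukova2025}
M.~Sheshukova, D.~Belomestny, A.~Durmus, E.~Moulines, A.~Naumov, and S.~Samsonov.
Nonasymptotic analysis of stochastic gradient descent with the Richardson--Romberg extrapolation.
In \emph{ICLR}, 2025. arXiv:2410.05106.

\bibitem[Tran and Cutkosky(2022)]{tran2022}
H.~Tran and A.~Cutkosky.
Better SGD using second-order momentum.
In \emph{NeurIPS}, 2022. arXiv:2103.03265.

\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Conventions}

\paragraph{Normalization.}
Replace $\tilde f(\theta,\xi)$ by $\tilde f(\theta_*+\sqrt\alpha\,\theta,\xi)-f_*$. This turns \eqref{eq:momentum} into the same recursion with step size one. It multiplies $L,\nu,H,\Sigma,\Sigma_\alpha$ by $\alpha$ and leaves $\rho,M,\sigma,\Gamma$ unchanged. In the proofs of Theorem~\ref{thm:main} and Lemmas~\ref{lem:energy}--\ref{lem:linear} we may therefore assume
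\[
\alpha=1,\quad L\le1,\quad\nu\le c,\quad\theta_*=0,\quad f_*=0,\qquad\text{so that}\qquad\|v\|_H\le\|v\|\le\|v\|_* .
\]
Let $\F_t$ be generated by $\xi_0,\dots,\xi_{t-1}$. Both $\theta_t$ and $u_t$ are $\F_t$-measurable. Put
\[
H_t=\nabla^2f(\theta_t),\quad\varepsilon_t=g_t-\nabla f_t,\quad\phi_t=\nabla f_t-H\theta_t,\quad g_t^*=\nabla\tilde f(0,\xi_t),\quad B_t^*=\nabla^2\tilde f(0,\xi_t).
\]

\paragraph{Elementary inequalities.}
For vectors $u,v$, a symmetric matrix $A$ and an integer $i\ge0$,
\begin{gather}
\|u-Au-v\|^2\le\|u\|^2-\tfrac12u^TAu-2u^Tv+3\|v\|^2\qquad\text{if }0\preceq A\preceq I,\label{eq:F1}\\
\|Av\|_*^2\le\rho\,v^TAv\le\rho^2\|v\|_H^2\qquad\text{if }0\preceq A\preceq\rho H,\label{eq:F2}\\
\|(I-H)^iv\|_H\le\min\Big\{\frac{\|v\|_*}{i+1},\frac{\|v\|}{\sqrt{i+1}}\Big\}.\label{eq:F3}
\end{gather}
The first uses $\|Au+v\|^2\le\frac32u^TAu+3\|v\|^2$, and the third uses $a(1-a)^i\le1/(i+1)$ on $[0,1]$. Jensen's inequality applied to \eqref{eq:A3a}, followed by integration along the segment from $0$ to $\theta$, gives
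\begin{equation}\label{eq:F4}
\begin{gathered}
\|(\nabla^2f(\theta)-H)v\|_*\le M\|\theta\|_H\|v\|_H,\\
\|\nabla f(\theta)-H\theta\|_*\le\tfrac M2\|\theta\|_H^2,\qquad
\big|f(\theta)-\tfrac12\|\theta\|_H^2\big|\le\tfrac M6\|\theta\|_H^3 .
\end{gathered}
\end{equation}

\paragraph{Martingale inequalities.}
Write $|X|_p=(\E|X|^p)^{1/p}$ for $p\ge2$. For martingale differences $X_s$ in a Hilbert space and for nonnegative random variables $W_s$,
\begin{equation}\label{eq:BDG}
\Big|\max_j\Big\|\sum_{s\le j}X_s\Big\|\Big|_p\le p\,\Big|\Big(\sum_s\|X_s\|^2\Big)^{1/2}\Big|_p,
\qquad
\Big|\sum_s\E[W_s\mid\F_s]\Big|_p\le p\,\Big|\sum_sW_s\Big|_p .
\end{equation}
The first is the square function inequality of \citet{burkholder1988} combined with Doob's inequality. The second is the dual form of Doob's inequality \citep{garsia1973}.

\paragraph{Bounds up to logarithms.}
Define
\[
\gamma_k(t)=h_t\Big(\Gamma+\max_{0\le s\le t}\big|\,\|\varepsilon_s\|_*\big|_k\Big)\in[2,\infty],
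\]
which is nondecreasing in $k$ and $t$. For random $X_t\ge0$ and deterministic $b_t>0$, write $X_t\prec b_t$ if for each $p\ge2$ there is an integer $k\ge2$ such that
\[
|X_t|_p\le\gamma_k(t)^k\,b_t\qquad\text{for all }t\ge1 .
\]
The integer $k$ may depend on $p$, but not on $t$, the dimension or the problem. By H\"older's and Minkowski's inequalities, such bounds can be multiplied, raised to fixed positive powers, and summed over times up to $t$ with deterministic nonnegative weights. Absolute constants, $\rho$, $M$, $\|\theta_0\|$, $h_t$ and $\|\varepsilon_t\|_*$ are all $\prec1$.

The bound is void if $\gamma_k(t)=\infty$. When proving it we may thus assume that $\varepsilon_0,\dots,\varepsilon_t$ have any fixed number of moments. The iterates up to time $t+1$ then have the same moments, by \eqref{eq:momentum} and $\|g_s\|\le\|\theta_s\|+\|\varepsilon_s\|$. Since also $\|g_s\|\le\|\theta_s\|+\|g_s^*\|$, the iterates always have $q$ moments.

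\subsection{The Main Argument}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define the noise and the Taylor error of step $s$ by
\[
\zeta_s=(B_s-H_s)u_s+\varepsilon_s,\qquad r_s=s\,(\nabla f_{s-1}-\nabla f_s+H_s\delta_{s-1}),\qquad r_0=0 .
\]
Then $\E[\zeta_s\mid\F_s]=0$ and $B_su_s+g_s=(s+1)\nabla f_s-s\nabla f_{s-1}+\zeta_s+r_s$. Summing \eqref{eq:momentum} over $s=0,\dots,t$ gives
\[
(t+1)\delta_t+\lambda(\theta_{t+1}-\theta_0)=-(t+1)(\nabla f_t+e_t),\qquad e_t=\frac1{t+1}\sum_{s=0}^t(\zeta_s+r_s).
\]
With $\beta_t=(t+1)/(t+1+\lambda)\in[\frac12,1]$, this is a gradient step with error $e_t$:
\begin{equation}\label{eq:gd}
\theta_{t+1}=\beta_t(\theta_t-\nabla f_t-e_t)+(1-\beta_t)\theta_0 .
\end{equation}
We compare it with a linear recursion driven by the samples at the optimum. Let $z_0=0$, $\vartheta_0=\theta_0$ and
\begin{equation}\label{eq:lin}
\begin{gathered}
z_{s+1}=(I-B_s^*)z_s-g_s^*,\qquad\zeta_s^*=(B_s^*-H)z_s+g_s^*,\qquad e_t^*=\frac1{t+1}\sum_{s=0}^t\zeta_s^*,\\
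\vartheta_{t+1}=\beta_t(\vartheta_t-H\vartheta_t-e_t^*)+(1-\beta_t)\theta_0 .
\end{gathered}
\end{equation}
By Lemma~\ref{lem:linear}, $\frac12\E\|\vartheta_t\|_H^2$ is at most the leading term of \eqref{eq:main}, and it satisfies \eqref{eq:limit}. For quadratics with a common Hessian we have $r_s=\phi_s=0$ and $\zeta_s=\zeta_s^*$. Hence $\theta_t=\vartheta_t$, which proves the last sentence of the theorem.

In general, Lemma~\ref{lem:local} gives $\|\theta_t\|_H\prec t^{-1/2}$, and Lemma~\ref{lem:couple} gives $(\E\|\theta_t-\vartheta_t\|_H^2)^{1/2}\prec t^{-1}$. Combine these with \eqref{eq:F4} and the Cauchy--Schwarz inequality. We obtain an absolute integer $k$, and then an absolute integer $p\ge k$, such that
\begin{equation}\label{eq:two}
\Big|\E f_t-\tfrac12\E\|\vartheta_t\|_H^2\Big|\le\frac{\gamma_k(t)^k}{t^{3/2}},
\qquad
\big|\,\|\theta_t\|_H\big|_k\le\frac{\gamma_p(t)^p}{t^{1/2}} .
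\end{equation}

It remains to bound $\gamma_k(t)$. Take $q\ge2p$, and let $c$ be the constant $c_p$ of Lemma~\ref{lem:energy}(b). Below, $C$ denotes absolute constants. Applying \eqref{eq:F2} to Hessians averaged along the segment from $0$ to $\theta_s$ gives
\begin{equation}\label{eq:noise}
\|g_s-g_s^*\|_*\le\rho\|\theta_s\|_H,\qquad\|\varepsilon_s\|_*\le\|g_s^*\|_*+2\rho\|\theta_s\|_H .
\end{equation}
By \eqref{eq:F4}, $f(\theta)\ge\frac13\|\theta\|_H^2$ when $\|\theta\|_H\le1/M$. Convexity then gives $\|\theta\|_H\le1+3Mf(\theta)$ for all $\theta$. So Lemma~\ref{lem:energy}(b) and \eqref{eq:noise} imply
\[
\gamma_p(t)\le C\Gamma^4h_t\,t^{1/(4p)} .
\]
The second bound in \eqref{eq:two} now gives $\big|\,\|\theta_t\|_H\big|_k\le C\Gamma^{4p}h_t^p\,t^{-1/4}\le C\Gamma^{4p}$ for all $t\ge1$. Using \eqref{eq:noise} once more, $\gamma_k(t)\le C\Gamma^{4p+1}h_t$. Since $\Gamma\ge2$, we get $\gamma_k(t)^k\le(\Gamma h_t)^q$ for a large enough absolute $q$. The first bound in \eqref{eq:two} then yields \eqref{eq:main} and \eqref{eq:limit}.
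\end{proof}

\subsection{Auxiliary Lemmas}

For $t\ge1$ define the energy, its running maximum, and two versions of the dissipation:
\[
V_t=\frac{t+1}tf_t+\frac{\|u_t\|^2}{2t},\qquad
\bar V_t=\max_{1\le s\le t+1}V_s,\qquad
A_t=\sum_{s=1}^t\frac{u_s^TB_su_s}s,\qquad
D_t=\sum_{s=1}^t\frac{u_s^TH_su_s}s .
\]

\begin{lemma}[Energy]\label{lem:energy}
(a) $\bar V_t+A_t+D_t\prec1$.

(b) For each $p\ge2$ there are $c_p,C_p>0$, depending only on $p$, such that $q\ge2p$ and $\nu\le c_p$ imply $|f_t|_p\le C_p\Gamma^2t^{1/(4p)}$ for all $t\ge1$.
\end{lemma}

\begin{proof}
Let $t\ge1$, $n=t+1+\lambda$ and $v=u_t-B_tu_t-\varepsilon_t$. By \eqref{eq:momentum}, $v=n\delta_t+\nabla f_t$, so
\[
\nabla f_t^T\delta_t\le\frac{\|v\|^2}{2n}-\frac n2\|\delta_t\|^2 .
\]
Since $f$ is $1$-smooth and $n\ge t+1$, it follows that
\[
f_{t+1}+\frac t2\|\delta_t\|^2\le f_t+\frac{\|v\|^2}{2(t+1)} .
\]
Multiply by $(t+1)/t$. The left side is then at least $V_{t+1}$, and the right side equals $V_t+(\|v\|^2-\|u_t\|^2)/(2t)$. By \eqref{eq:F1},
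\begin{equation}\label{eq:energy}
V_{t+1}+\frac{u_t^TB_tu_t}{4t}\le V_t+\frac{3\|\varepsilon_t\|^2}{2t}-\frac{u_t^T\varepsilon_t}t .
\end{equation}

Fix $1\le i\le j$ and put
\[
\bar V=\max_{i\le s\le j+1}V_s,\qquad A=\sum_{s=i}^j\frac{u_s^TB_su_s}{s},\qquad U=\sum_{s=i}^j\frac{\|\varepsilon_s\|^2}{s}.
\]
The last terms in \eqref{eq:energy} are martingale differences. Their squares sum over $[i,j]$ to at most $2\bar VU$, because $\|u_s\|^2\le2sV_s$. Sum \eqref{eq:energy} and apply \eqref{eq:BDG}. For any $\eta>0$, with $C_{p,\eta}=\frac32+p^2/(2\eta)$,
\begin{equation}\label{eq:block}
\begin{split}
\max\big\{|\bar V|_p,\tfrac14|A|_p\big\}&\le|V_i|_p+\tfrac32|U|_p+p\sqrt{2|\bar V|_p|U|_p}\\
&\le|V_i|_p+\eta|\bar V|_p+C_{p,\eta}|U|_p .
\end{split}
\end{equation}
Also $\|\delta_0\|\le\|g_0\|$ and $f_1\le\frac12\|\theta_1\|^2$, so $V_1\le2\|\theta_0\|^2+\frac52\|g_0\|^2$.

(a) Take $i=1$, $j=t$ and $\eta=\frac12$. We may assume $|\bar V|_p<\infty$. Since $V_1\prec1$ and $U\prec1$, \eqref{eq:block} gives $\bar V_t\prec1$ and then $A_t\prec1$. The second inequality in \eqref{eq:BDG} gives $D_t\prec1$.

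(b) Take $j=2i-1$, so that $\sum_{s=i}^j1/s\le1$. Conditioning on $\F_s$ and using (A2) and $f_s\le V_s$, we get $|U|_p\le\sigma^2+\nu|\bar V|_p$. Choose $\eta$ with $1-2\eta=2^{-1/(4p)}$, and let $c_p=\eta/C_{p,\eta}$. Then \eqref{eq:block} gives
\[
\Big|\max_{i\le s\le2i}V_s\Big|_p\le2^{1/(4p)}\big(|V_i|_p+C_{p,\eta}\sigma^2\big).
\]
Iterate over $i=1,2,4,\dots$, noting that $|V_1|_p$ is at most an absolute multiple of $\Gamma^2$.
\end{proof}

\begin{lemma}[Filter error]\label{lem:error}
$Y_t:=\max_{0\le s\le t}\sqrt{s+1}\,\|e_s\|_*\prec1$.
\end{lemma}

\begin{proof}
By \eqref{eq:F2} and Lemma~\ref{lem:energy}(a),
\[
\sum_{s=0}^t\|\zeta_s\|_*^2\le3\rho t(A_t+D_t)+3\sum_{s=0}^t\|\varepsilon_s\|_*^2\prec t .
\]
Hence $\max_{j\le t}\|\sum_{s\le j}\zeta_s\|_*\prec\sqrt t$ by \eqref{eq:BDG}. For $1\le s\le t$, condition \eqref{eq:A3b} with $\theta=\theta_s$ and $v=-\delta_{s-1}$, and the definition of $V_s$, give
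\begin{equation}\label{eq:r}
\|r_s\|_*\le M\|\delta_{s-1}\|_H\sqrt{u_s^TH_su_s}+Ms\|\delta_{s-1}\|_H^3,
\qquad\|\delta_{s-1}\|_H^2\le\frac{2\bar V_t}s .
\end{equation}
By the Cauchy--Schwarz inequality,
\[
\sum_{s=1}^t\|r_s\|_*\le M\sqrt{2\bar V_t\,tD_t}+2M(2\bar V_t)^{3/2}\sqrt t\prec\sqrt t .
\]
Thus $S_t:=\max_{j\le t}(j+1)\|e_j\|_*\prec\sqrt t$. Grouping the indices $s$ by $2^i\le s+1<2^{i+1}$ gives
\[
Y_t\le\sum_{i\ge0:\,2^i\le t+1}2^{-i/2}S_{\min\{t,2^{i+1}\}} .
\]
This sum has at most $2h_t$ terms, each uniformly $\prec1$.
\end{proof}

\begin{lemma}[Localization]\label{lem:local}
$Z_t:=\max_{0\le s\le t}\sqrt{s+1}\,\|\theta_s\|_H\prec1$.
\end{lemma}

\begin{proof}
The argument is pathwise. Fix $t\ge1$. Call a quantity \emph{tame} if it is bounded by a universal polynomial with nonnegative coefficients in $Y_t,M,\|\theta_0\|,h_t$. It suffices to show that $\sqrt t\,\|\theta_t\|_H$ is tame. Indeed, such a polynomial is nondecreasing in $t$, and it is $\prec1$ by Lemma~\ref{lem:error}.

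\emph{Step 1: a bound on average.}
Let $G(\theta)=\theta^T\nabla f(\theta)$. Convexity and $1$-smoothness give $\|\nabla f(\theta)\|^2\le G(\theta)$. By \eqref{eq:F4}, $G(\theta)\ge\frac12\|\theta\|_H^2$ when $\|\theta\|_H\le1/M$. Since $a\mapsto\theta^T\nabla f(a\theta)$ is nondecreasing, $G(\theta)\ge\|\theta\|_H/(2M)$ otherwise. In both cases
\begin{equation}\label{eq:growth}
\|\theta\|_H^2\le2(1+M\|\theta\|)\,G(\theta).
\end{equation}
For any vector $e$, this gives $2|e^T\theta|\le\frac14G(\theta)+8(1+M\|\theta\|)\|e\|_*^2$. Also $\|\nabla f(\theta)+e\|^2\le\frac32G(\theta)+3\|e\|_*^2$. Therefore
\[
\|\theta-\nabla f(\theta)-e\|^2\le\|\theta\|^2-\tfrac14G(\theta)+11(1+M\|\theta\|)\|e\|_*^2 .
\]
By \eqref{eq:gd} and convexity of the squared norm, for $0\le s\le t$,
\[
\|\theta_{s+1}\|^2\le\|\theta_s\|^2-\tfrac18G(\theta_s)+\frac{11(1+M\|\theta_s\|)Y_t^2+\|\theta_0\|^2}{s+1} .
\]
Put $X=\max_{s\le t+1}\|\theta_s\|$. Summing gives
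\[
\max\Big\{X^2,\ \tfrac18\sum_{s=0}^tG(\theta_s)\Big\}\le(1+h_t)\|\theta_0\|^2+11h_t(1+MX)Y_t^2 .
\]
The right side is affine in $X$, so $X$ is tame. Hence $\sum_{s\le t}G(\theta_s)$ is tame, and by \eqref{eq:growth} so is $\sum_{s\le t}\|\theta_s\|_H^2$. There is thus an index $\tau$ with $\lfloor t/2\rfloor\le\tau\le t$ for which $\sqrt t\,\|\theta_\tau\|_H$ is tame.

\emph{Step 2: the last iterate.}
Write \eqref{eq:gd} as
\[
\theta_{j+1}=\beta_j(I-H)\theta_j-\beta_j(e_j+\phi_j)+(1-\beta_j)\theta_0
\]
and unroll it from $\tau$. For $\tau\le s\le t$, \eqref{eq:F3} and \eqref{eq:F4} give
\[
\|\theta_s\|_H\le\|\theta_\tau\|_H+\sum_{j=\tau}^{s-1}\left(\frac{\|e_j\|_*+\frac M2\|\theta_j\|_H^2}{s-j}+\frac{\|\theta_0\|}{(j+1)\sqrt{s-j}}\right)
\le W+\frac{Mh_t}2\max_{\tau\le j<s}\|\theta_j\|_H^2 .
\]
Here we used $j+1\ge t/2$, an empty maximum is zero, and
\[
W=\|\theta_\tau\|_H+\frac{\sqrt2\,h_tY_t+4\|\theta_0\|}{\sqrt t}.
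\]
If $2Mh_tW\le1$, induction on $s$ gives $\|\theta_s\|_H\le2W$ for $\tau\le s\le t$. Otherwise $\|\theta_t\|_H\le X\le2Mh_tWX$. In either case $\|\theta_t\|_H\le2W(1+Mh_tX)$. This finishes the proof, because $X$ and $\sqrt t\,W$ are tame.
\end{proof}

\begin{lemma}[Linearization]\label{lem:couple}
$(\E\|\theta_t-\vartheta_t\|_H^2)^{1/2}\prec1/t$.
\end{lemma}

\begin{proof}
\emph{Step 1: Taylor errors.}
By \eqref{eq:F4}, $\|u_s\|_H^2\le u_s^TH_su_s+M\|\theta_s\|_H\|u_s\|_H^2$. Use $M\|\theta_s\|_H\le\frac12+\frac12M^2\|\theta_s\|_H^2$ and $\|u_s\|_H^2\le2sV_s$ to get
\[
\|u_s\|_H^2\le2u_s^TH_su_s+2M^2Z_t^2\bar V_t\qquad(1\le s\le t).
\]
Consequently
\[
J_t:=\sum_{s=1}^t\frac{\|u_s\|_H^2}s\le2D_t+2M^2h_tZ_t^2\bar V_t\prec1 .
\]
Return to \eqref{eq:r}, now with $H_s\preceq\rho H$ and $s\|\delta_{s-1}\|_H^2=\|u_s\|_H^2/s$. This improves the earlier bound to
\begin{equation}\label{eq:r2}
\sum_{s=1}^t\|r_s\|_*\le M\Big(\sqrt\rho+\sqrt{2\bar V_t}\Big)J_t\prec1 .
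\end{equation}

\emph{Step 2: noise.}
Put $\Delta_s=u_s+\lambda\theta_s-z_s$ and $\chi_s=(B_s-B_s^*)u_s+(g_s-g_s^*)-\lambda B_s^*\theta_s$. Then $\Delta_0=\lambda\theta_0$, and \eqref{eq:momentum} and \eqref{eq:lin} give
\begin{equation}\label{eq:Delta}
\Delta_s-\Delta_{s+1}=(B_su_s+g_s)-(B_s^*z_s+g_s^*)=B_s^*\Delta_s+\chi_s .
\end{equation}
By \eqref{eq:F2}, both $\|g_s-g_s^*\|_*$ and $\|B_s^*\theta_s\|_*$ are at most $\rho\|\theta_s\|_H$. Together with \eqref{eq:A3a}, this gives
\[
\sum_{s=0}^t\E\|\chi_s\|_*^2\le\E\sum_{s=0}^t\|\theta_s\|_H^2\big(2M^2\|u_s\|_H^2+8\rho^2\big)
\le\E\big[Z_t^2(2M^2J_t+8\rho^2h_t)\big]\prec1 .
\]
Apply \eqref{eq:F1} to \eqref{eq:Delta}. Since $\E[B_s^*\mid\F_s]=H$ and $2|\Delta_s^T\chi_s|\le\frac14\|\Delta_s\|_H^2+4\|\chi_s\|_*^2$,
\[
\E\|\Delta_{s+1}\|^2\le\E\|\Delta_s\|^2-\tfrac14\E\|\Delta_s\|_H^2+7\,\E\|\chi_s\|_*^2 .
\]
Summing gives $\sum_{s\le t}\E\|\Delta_s\|_H^2\prec1$. The difference $\zeta_s-\zeta_s^*$ is the vector in \eqref{eq:Delta} minus its conditional mean given $\F_s$. By orthogonality of martingale differences and \eqref{eq:F2},
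\begin{equation}\label{eq:zeta}
\max_{j\le t}\E\Big\|\sum_{s=0}^j(\zeta_s-\zeta_s^*)\Big\|_*^2\le2\sum_{s=0}^t\big(\rho^2\E\|\Delta_s\|_H^2+\E\|\chi_s\|_*^2\big)\prec1 .
\end{equation}

\emph{Step 3: iterates.}
Subtract \eqref{eq:lin} from \eqref{eq:gd}, unroll, and use \eqref{eq:F3}:
\[
\|\theta_t-\vartheta_t\|_H\le\sum_{j=0}^{t-1}\frac{\|e_j-e_j^*\|_*+\|\phi_j\|_*}{t-j} .
\]
By \eqref{eq:r2}, \eqref{eq:zeta} and $\|\phi_j\|_*\le MZ_t^2/(j+1)$, the $L^2$ norm of the $j$th numerator is $\prec1/(j+1)$, uniformly in $j<t$. The claim follows from
\[
\sum_{j=0}^{t-1}\frac1{(j+1)(t-j)}\le\frac{2h_t}{t+1}.\qedhere
\]
\end{proof}

\begin{lemma}[The linear recursion]\label{lem:linear}
Assume only (A1) and that $\Sigma$ is finite. Then $\Sigma_\alpha$ is well defined, \eqref{eq:inflation} holds, and
\[
\E\|\vartheta_t\|_H^2\le\frac{\|\theta_0\|^2+(2-\lambda)\tr(H^{-1}\Sigma_\alpha)}t,
\qquad\lim_{t\to\infty}t\,\E\|\vartheta_t\|_H^2=\tr(H^{-1}\Sigma_\alpha).
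\]
\end{lemma}

\begin{proof}
\emph{Step 1: the covariance.}
The map $\mathcal T(\Lambda)=\E[(I-B)\Lambda(I-B)]$ preserves the semidefinite order, and $\mathcal T(I)\preceq I-(2-L)H\preceq I-H$. It is therefore a strict contraction in operator norm on symmetric matrices. So $\Lambda=\sum_{i\ge0}\mathcal T^i(\Sigma)$ is the unique solution in \eqref{eq:Sigma}.

The vector $z_s$ is centered and independent of $\xi_s$. Its covariance is thus $\Lambda_s=\sum_{i<s}\mathcal T^i(\Sigma)$. The covariance of $\zeta_s^*$ is $C_s=\Sigma+\E[(B-H)\Lambda_s(B-H)]$, which increases to $\Sigma_\alpha$.

Taking traces in $\Lambda=\mathcal T(\Lambda)+\Sigma$ gives $\tr(H\Lambda)\le\tr\Sigma$. By \eqref{eq:F2}, $\E[(B-H)H^{-1}(B-H)]\preceq(\rho-1)H$. These two facts give the first part of \eqref{eq:inflation}. If $\Sigma\preceq\varsigma H$, induction gives $\Lambda_s\preceq\frac\varsigma{2-L}I$. With $\E(B-H)^2\preceq LH$, this gives the second part.

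\emph{Step 2: the risk.}
Solving \eqref{eq:lin} gives $\vartheta_t=\pi_t(H)\theta_0-\sum_{j<t}H^{-1}\psi_{t,j}(H)\zeta_j^*$, where
\begin{align*}
\lambda=0:&\qquad\pi_t(a)=(1-a)^t,&\psi_{t,j}(a)&=\sum_{s=j}^{t-1}\frac{a(1-a)^{t-1-s}}{s+1},\\
\lambda=1:&\qquad\pi_t(a)=\frac{1-(1-a)^{t+1}}{(t+1)a},&\psi_{t,j}(a)&=\frac{1-(1-a)^{t-j}}{t+1}.
\end{align*}
Work in an orthonormal eigenbasis of $H$, with eigenvalues $a_i\in(0,1]$. The $\zeta_j^*$ are centered and uncorrelated, so
\[
\E\|\vartheta_t\|_H^2=\sum_{i=1}^d\Big(a_i\pi_t(a_i)^2\,\theta_{0,i}^2+\sum_{j<t}\psi_{t,j}(a_i)^2\,\frac{(C_j)_{ii}}{a_i}\Big).
\]
For both values of $\lambda$ we have $a\pi_t(a)^2\le1/t$, and $t\pi_t(a)^2\to0$ for fixed $a$. Since $C_j$ increases to $\Sigma_\alpha$, it remains to show that for fixed $a\in(0,1]$,
\begin{equation}\label{eq:psi}
\sum_{j<t}\psi_{t,j}(a)^2\le\frac{2-\lambda}t,\qquad t\sum_{j<t}\psi_{t,j}(a)^2\to1,\qquad\max_j\psi_{t,j}(a)=O(1/t).
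\end{equation}
For $\lambda=1$ this is immediate. For $\lambda=0$, put $\omega_s=a(1-a)^{t-1-s}$ and $\Omega_s=\omega_0+\dots+\omega_s$. Summation by parts gives
\[
\sum_{j<t}\psi_{t,j}(a)^2=\sum_{s,s'<t}\frac{\omega_s\omega_{s'}}{\max\{s,s'\}+1}
=\frac{\Omega_{t-1}^2}t+\sum_{s=0}^{t-2}\frac{\Omega_s^2}{(s+1)(s+2)} .
\]
The weights $\omega_s$ are nondecreasing and sum to at most one. Hence $\Omega_s\le(s+1)/t$, and the expression is at most $2/t$. Next, $\Omega_{t-1}\to1$ and $\Omega_s\le(1-a)^{t-1-s}$. Splitting at $s=t/2$ shows that the last sum is $O(t^{-2})$. The same splitting shows that $\max_j\psi_{t,j}(a)=\psi_{t,0}(a)=O(1/t)$. This proves \eqref{eq:psi}.
\end{proof}

\subsection{Checking the Assumptions}

We now return to the original coordinates.

\begin{lemma}\label{lem:glaeser}
Condition \eqref{eq:A3b} holds for some $M$ if $f$ is strongly convex with Lipschitz Hessian. It holds with $M=1+M_4$ if $f$ is convex and $C^4$ with $|\nabla^4f(\theta)[v_1,v_2,v_3,v_4]|\le M_4\prod_i\|v_i\|_H$ everywhere.
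\end{lemma}

\begin{proof}
In the first case the left side of \eqref{eq:A3b} is $O(\|v\|^2)$, while $v^T\nabla^2f(\theta)v\ge\mu\|v\|^2$ for some $\mu>0$.

For the second we use the inequality of \citet{glaeser1963}. Fix $w$ with $\|w\|_H=1$, and let $\psi(s)=v^T\nabla^2f(\theta+sw)v$. For every real $s$,
\[
0\le\psi(s)\le\psi(0)+s\psi'(0)+\tfrac12M_4\|v\|_H^2s^2 .
\]
Hence $\psi'(0)^2\le2M_4\|v\|_H^2\psi(0)$. Since $\psi'(0)=\nabla^3f(\theta)[v,v,w]$, Taylor's theorem bounds the left side of \eqref{eq:A3b} by
\[
\sqrt{M_4/2}\,\|v\|_H\sqrt{v^T\nabla^2f(\theta)v}+\tfrac16M_4\|v\|_H^3 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:glm}]
We have $|x^Tv|\le\bar R\|v\|_H$. Also $d=\E[\ell''(y,x^T\theta_*)\|x\|_*^2]\le\bar R^2/4$, so $\bar R\ge2$. Thus (A1) holds with $L=R^2/4$ and $\rho=\bar R^2/4$. Sample gradients have Euclidean norm at most $R$ and $\|\cdot\|_*$-norm at most $\bar R$, so (A2) holds with $\sigma=2\bar R$ and $\nu=0$. Since $|\ell'''|\le\frac14$, \eqref{eq:A3a} holds for any $M\ge\bar R^3/4$.

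To check \eqref{eq:A3b}, suppress $y$ and note that
\[
|\ell'(z+s)-\ell'(z)-\ell''(z)s|\le\ell''(z)s^2+|s|^3 .
\]
Indeed, for $|s|\le1$ the condition $|\ell'''|\le\ell''$ bounds the left side by $\ell''(z)(e^{|s|}-1-|s|)\le\ell''(z)s^2$. For $|s|>1$ the left side is at most $|s|/4$. Take $z=x^T\theta$ and $s=x^Tv$, multiply by $\|x\|_*$, and take expectations. The left side of \eqref{eq:A3b} is then at most
\[
\bar R\,v^T\nabla^2f(\theta)v+\bar R^4\|v\|_H^3 .
\]
As $\nabla^2f(\theta)\preceq\rho H$, (A3) holds with $M=\bar R^4$.

Now $\alpha=1/L$, so \eqref{eq:inflation} gives $\tr(H^{-1}\Sigma_\alpha)\le2\varsigma d$. The constant $\Gamma$ is at most an absolute power of $\bar R+R\|\theta_0-\theta_*\|$, and \eqref{eq:main} gives the bound. For well-specified logistic regression, $\E[\ell'^2\mid x]=\E[\ell''\mid x]$ at $\theta_*$, so $\Sigma=H$.
\end{proof}

\end{document}
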